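\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\AAA}{\mathbb{A}}
\newcommand{\KKK}{\mathbb{K}}
\newcommand{\spp}{\mathbb{S}}
\newcommand{\PU}{\mathbb{P}^{U}}
\newcommand{\PD}{\mathbb{P}^{D}}

\title{Probabilistic Surface Optimization via a Single Push:\\
A Short Proof of the Variational Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many estimators of densities and density ratios raise a model at samples from one distribution and lower it at samples from another. Kopitkov and Indelman unified them as \emph{Probabilistic Surface Optimization} (PSO). Their main theorem describes an optimal surface: it balances the two forces where both densities are positive, and follows the one remaining force elsewhere, possibly to an infinite height. Earlier proofs solve a scalar minimization problem at every point, by convex duality or by factoring a derivative through a monotone ratio. We show that this problem need not be solved. The whole theorem follows from a three-sentence lemma, in which the surface is pushed to one rational height wherever this lowers the loss. The proof uses no convexity, inverse function or exchange of infimum and integral. Of the original sufficient conditions on the magnitudes it keeps only continuity, so the result is stronger. For completeness we also prove existence and uniqueness under the original conditions, and treat the non-differentiable case.
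\end{abstract}

\section{Introduction}

Learning a function of two probability densities from their samples is a basic task in statistics. Noise contrastive estimation, density ratio estimation and the critics of adversarial networks all approach it by minimizing a difference of two expectations. To design such a method, one has to know which function the minimization selects.

The PSO framework of \citet{KI19} answers this question for a large family of losses. A model is regarded as a surface subject to an \emph{up} force and a \emph{down} force, each the product of a density and a \emph{magnitude} function. Theorem 1 of that work, the Variational Characterization, lists the properties that any minimizer must have, both inside and outside the mutual support of the densities.

The existing proofs find the best height at each point and then check that it has these properties. Finding it requires a global description of the pointwise loss, and most of the hypotheses and most of the work go into that description. Yet the listed properties are \emph{necessary} conditions. To prove them it is enough to improve, by any amount, a surface that violates them. A nearby rational height does this, and there are only countably many such heights to try.

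This paper contributes the following:
\begin{enumerate}[(a)]
\item We derive both parts of the Variational Characterization from one elementary lemma, infinite heights included.
\item We show that the balance state needs no positivity of the magnitudes, no monotonicity or invertibility of their ratio, and no sign conditions outside the convergence interval.
\item We give self-contained proofs of the statements that accompany the theorem in \citet{KI19}: existence, uniqueness and the formula for the minimizer, and the non-differentiable case. Here we use known computations, credited below.
\end{enumerate}

Section \ref{sec:related} compares our argument with earlier ones. The theorem is stated in Section \ref{sec:pso} and proved in Section \ref{sec:proof}. Section \ref{sec:suff} contains the accompanying statements, Section \ref{sec:inst} gives examples, and Section \ref{sec:concl} concludes.

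\section{Related work}
\label{sec:related}

Three lines of work bear on the theorem. We cite them for credit and comparison; none of their results is assumed in our proofs.

\subsection{Convex Duality}

\citet[Section 4]{KI19} express the PSO loss through a pair of conjugate convex functions and apply the Fenchel--Young inequality, extending the approach of \citet{NWJ10}. They then specialize to differentiable losses, remove the restriction on the range by a case analysis, and handle disjoint supports separately. They observe that the balance state is the Euler--Lagrange equation, but turn to duality in order to obtain sufficient conditions. The picture of a surface that moves until the forces cancel is theirs \citep{KI18,KI19}, and our lemma is a rigorous form of it.

\subsection{Proper Losses and Density Ratios}

The derivative of a proper binary loss factors into a weight and a monotone term. This goes back to \citet{SAM66}; see \citet{RW10} for composite losses, and \citet{MO16} and \citet{Z25} for density ratios. The resulting sign pattern is called \emph{orientation} in the elicitation literature \citep{SPWZ14}.

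The shortest earlier argument that we know for the mutual support is of this kind. \citet[Lemmas 1 and 2]{MB19} exchange minimum and expectation, write the first-order condition, and read the global minimum from the factored derivative; see also \citet[Theorem 1]{BM20}. They work with a finite density ratio and with heights in the range of the target transformation. To obtain the full PSO theorem along this route, one adds the arguments of \citet[Sections 4.1.3 and 4.2]{KI19}. Table \ref{tbl:steps} compares this combined proof with ours. We use the factorization only for the converse statement in Section \ref{sec:diff}, and claim no improvement of that computation.

\begin{table}[ht]
\centering
\small
\begin{tabular}{lccc}
\toprule
\textbf{Step} & \textbf{Duality} & \textbf{Factorization} & \textbf{This paper}\\
\midrule
Conjugate functions and subderivatives & yes & no & no\\
Positivity of the magnitudes & yes & yes & no\\
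Monotonicity and inversion of their ratio & yes & yes & no\\
Case analysis outside the convergence interval & yes & yes & no\\
Second minimization for disjoint supports & yes & yes & no\\
Passage from the integral to single points & exchange & exchange & Lemma \ref{lmm:push}\\
\bottomrule
\end{tabular}
\caption{Steps used in three proofs of Theorem \ref{thm:main}.}
\label{tbl:steps}
\end{table}

\subsection{Integral Functionals}

Changing a function on a measurable set is the standard device behind theorems that exchange infimum and integral, such as \citet[Theorem 14.60]{RoW98}. Testing against a countable dense set is equally standard. We borrow both devices, but never form the pointwise infimum or select a point attaining it. Our contribution is the observation that constant rational competitors already give the entire PSO theorem, including the cases where the height or the loss is infinite.

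\section{Probabilistic Surface Optimization}
\label{sec:pso}

\subsection{Formulation}

Let $\PU$ and $\PD$ be probability densities on $\RR^n$. Write $\spp^{U\cap D}$ for the area where both are positive, $\spp^{U\setminus D}$ for the area where only $\PU$ is, and $\spp^{D\setminus U}$ for the area where only $\PD$ is. Throughout, measurable means Borel measurable.

The allowed heights form a nondegenerate interval $\AAA\subseteq[-\infty,\infty]$, and $\AAA^\circ$ denotes this interval without its endpoints. A \emph{surface} is a measurable function $f:\RR^n\to\AAA$. The \emph{magnitudes} $M^U(X,s)$ and $M^D(X,s)$ are measurable real functions on $\RR^n\times\AAA^\circ$, locally integrable in $s$. Their primitives $\widetilde M^U$ and $\widetilde M^D$ are taken from a fixed $s_0\in\AAA^\circ$. Define the \emph{total force} and the \emph{pointwise loss} by
\begin{align}
F(X,s)&=\PU(X)\,M^U(X,s)-\PD(X)\,M^D(X,s),\label{eq:force}\\
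\ell(X,s)&=-\PU(X)\,\widetilde M^U(X,s)+\PD(X)\,\widetilde M^D(X,s)=-\int_{s_0}^{s}F(X,t)\,dt.\label{eq:loss}
\end{align}
At an endpoint that belongs to $\AAA$, let $\ell$ be its lower limit from inside. The function $\ell$ is measurable, since it is measurable in $X$ and continuous in $s\in\AAA^\circ$, and the lower limits can be taken along rationals. The \emph{PSO functional} is
\[
L_{PSO}(f)=\int \ell(X,f(X))\,dX .
\]

By Eq.~(\ref{eq:loss}), moving along the force lowers the loss. That is, for $a<b$ in $\AAA$,
\begin{equation}
\label{eq:mono}
\begin{aligned}
F(X,\cdot)>0\text{ on }(a,b)\quad&\Longrightarrow\quad \ell(X,b)<\ell(X,a),\\
F(X,\cdot)<0\text{ on }(a,b)\quad&\Longrightarrow\quad \ell(X,a)<\ell(X,b).
\end{aligned}
\end{equation}
This includes endpoints of $\AAA$, where $\ell$ is then the limit of a strictly monotone function.

A surface $g$ \emph{improves} $f$ if $\ell(X,g(X))\le\ell(X,f(X))$ for all $X$, with strict inequality on a set of positive measure. A \emph{minimizer} is a surface that cannot be improved. Every surface at which $L_{PSO}$ attains a finite minimum is a minimizer, because an improvement would have a smaller integral. The definition also remains meaningful when the loss is infinite, which is common for disjoint supports and makes a comparison of values uninformative (Example 2).

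Everything below holds with $\RR^n$ replaced by a measurable subset, and a minimizer remains one when restricted to such a subset. Each of the three areas may therefore have its own range $\AAA$, as in \citet{KI19}.

\subsection{Variational Characterization}

\begin{theorem}[Variational Characterization]
\label{thm:main}
Let $f^*$ be a minimizer. The following hold for almost every $X$.
\begin{enumerate}
\item \underline{Mutual support}: let $X\in\spp^{U\cap D}$. If $f^*(X)\in\AAA^\circ$ and both magnitudes are continuous in $s$ at $f^*(X)$, then the balance state holds:
\[
\PU(X)\,M^U(X,f^*(X))=\PD(X)\,M^D(X,f^*(X)).
\]
\item \underline{Disjoint support}: let $X\in\spp^{U\setminus D}$ and $\AAA=[-\infty,\infty]$, and let $h:\spp^{U\setminus D}\to\RR$ be any function.
\begin{enumerate}[(a)]
\item If $M^U(X,\cdot)>0$ on $\RR$, then $f^*(X)=\infty$.
\item If $M^U(X,\cdot)<0$ on $\RR$, then $f^*(X)=-\infty$.
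\item If $M^U(X,\cdot)=0$ on $\RR$, then all values of $f^*(X)$ give the same loss.
\item If $M^U(X,\cdot)$ is positive below $h(X)$ and negative above it, then $f^*(X)=h(X)$.
\end{enumerate}
The same holds on $\spp^{D\setminus U}$ with $-M^D$ in place of $M^U$.
\end{enumerate}
\end{theorem}

\citet{KI19} state part 1 under the sufficient conditions recalled in Section \ref{sec:diff}. Under those conditions the range is an open interval on which both magnitudes are continuous, so our hypotheses hold at every point. Their part 2 has a fifth item, which makes no assertion. The words ``almost every'' are implicit in their statement, since $L_{PSO}$ does not see null sets. Thus Theorem \ref{thm:main} contains their Theorem 1.

\section{PSO Functional}
\label{sec:proof}

This section is the complete proof of Theorem \ref{thm:main}.

\subsection{A Single Push}

\begin{lemma}[Single Push]
\label{lmm:push}
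Let $f^*$ be a minimizer. For almost every $X$, with $a=f^*(X)$, there is no $b\in\AAA$ such that
\[
b>a\ \text{ and }\ F(X,\cdot)>0\text{ on }(a,b),
\qquad\text{or}\qquad
b<a\ \text{ and }\ F(X,\cdot)<0\text{ on }(b,a).
\]
\end{lemma}

\begin{proof}
If such a $b$ exists and $r$ is a rational strictly between $a$ and $b$, then by Eq.~(\ref{eq:mono}) the point $X$ lies in
\[
E_r=\{X':\ \ell(X',r)<\ell(X',f^*(X'))\}.
\]
Each $E_r$ is null, since otherwise the surface equal to $r$ on $E_r$ and to $f^*$ elsewhere would improve $f^*$.\footnote{One may prefer to admit only surfaces for which the \emph{up} and \emph{down} expectations are separately finite. In that case, push on a subset of $E_r$ of positive measure where $\widetilde M^U(\cdot,r)$ and $\widetilde M^D(\cdot,r)$ are bounded.} There are countably many rationals, so the union of the sets $E_r$ is null.
\end{proof}

Fix an $X$ for which the conclusion of the lemma holds, and let $a=f^*(X)$.

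\subsection{Mutual Support Optima}

If $F(X,a)\neq0$, then by continuity the force keeps its sign on both sides of $a$, which the lemma forbids. Hence $F(X,a)=0$, and this is the balance state.

\subsection{Disjoint Support Optima}

On $\spp^{U\setminus D}$ the force has the sign of $M^U$. In cases (a), (b) and (d) put $b=\infty$, $b=-\infty$ and $b=h(X)$ respectively. The force is positive below $b$ and negative above it, so the lemma gives $a=b$. In case (c), $\ell(X,\cdot)\equiv0$. On $\spp^{D\setminus U}$ the force has the sign of $-M^D$, and the same argument applies. \qed

\section{Sufficient Conditions}
\label{sec:suff}

The derivation in \citet{KI19} also shows that, under further conditions, a minimizer exists and is given by a formula. We prove these statements too, so that no conclusion of that derivation is lost. On $\spp^{U\cap D}$ write $z(X)=\PU(X)/\PD(X)$.

\subsection{Differentiable Case and Unlimited Range}
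\label{sec:diff}

Let $\KKK=(s_{min},s_{max})$ be the convergence interval. The conditions of \citet[Sections 4.1.2 and 4.1.3]{KI19} are the following, for every $X$.
\begin{itemize}
\item[(S1)] On $\KKK$ both magnitudes are continuous and positive, and $R=M^D/M^U$ is a strictly increasing bijection onto $(0,\infty)$. Its inverse in $s$ is denoted by $T(X,\cdot)$.
\item[(S2)] Either $\AAA=\KKK$, or else $\AAA\supseteq\RR$ and the magnitudes are continuous on $\RR$, with $M^UM^D\le0$ outside $\KKK$, $M^U>M^D$ for $s\le s_{min}$, and $M^U<M^D$ for $s\ge s_{max}$.
\end{itemize}

\begin{lemma}[Oriented Force]
\label{lmm:orient}
Suppose that for each $X$ in a measurable set there is $b(X)\in\AAA$ such that, on $\AAA^\circ$, the force is positive below $b(X)$ and negative above it. Then on this set $b$ is a minimizer, and it improves every surface that is not almost everywhere equal to it.
\end{lemma}

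\begin{proof}
By Eq.~(\ref{eq:mono}), $b(X)$ is the unique minimum point of $\ell(X,\cdot)$. The function $b$ is measurable because $b(X)=\sup\{r\in\mathbb{Q}\cap\AAA^\circ: F(X,r)>0\}$, where $\sup\emptyset=\inf\AAA$.
\end{proof}

In particular, $b$ is the almost everywhere unique minimizer within any model class that contains it. Also $L_{PSO}(b)\le L_{PSO}(f)$ whenever both integrals are defined. The lemma applies directly to cases (a), (b) and (d) of Theorem \ref{thm:main}, so the heights found there are optimal.

\begin{theorem}[Existence and Uniqueness]
\label{thm:exist}
Under (S1) and (S2), the minimizer on $\spp^{U\cap D}$ exists, is unique almost everywhere, and equals $b(X)=T(X,z(X))$.
\end{theorem}

\begin{proof}
For $s\in\KKK$ we use the factorization of \citet{MB19}:
\[
F(X,s)=\PD(X)\,M^U(X,s)\,\big[R(X,b(X))-R(X,s)\big].
\]
It has the sign of $b(X)-s$. At any $s\in\AAA^\circ$ below $\KKK$ we have $M^U\ge0\ge M^D$, not both zero, so $F>0$. Symmetrically, $F<0$ above $\KKK$. Apply Lemma \ref{lmm:orient}.
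\end{proof}

\subsection{Non-Differentiable Case}

\citet[Section 4.1.1]{KI19} also consider losses that need not come from magnitudes. Let $\AAA=\KKK$. Let $T:\RR^n\times(0,\infty)\to\KKK$ and $G:\RR^n\times\KKK\to\RR$ be measurable, with $T$ nondecreasing and $G$ strictly increasing in the second argument. Suppressing $X$, set
\[
\widetilde\Phi(w)=\int_1^w G(T(y))\,dy,\qquad
\widetilde M^U(s)=G(s),\qquad
\widetilde M^D(s)=\sup_{w>0}\big\{wG(s)-\widetilde\Phi(w)\big\}.
\]
On $\spp^{U\cap D}$ define $\ell$ by the first expression in Eq.~(\ref{eq:loss}), allowing the value $+\infty$. It is measurable, since the supremum can be taken over rational $w$. The proof below is the classical area argument for the inequality of \citet{Y12}. It does not need the right-continuity of $T$ and $G$ assumed in the original statement.

\begin{theorem}[Non-Differentiable Losses]
\label{thm:nondiff}
A surface $f$ is a minimizer on $\spp^{U\cap D}$ if and only if, almost everywhere, it lies between the one-sided limits of $T$:
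\[
T(X,z(X)^-)\le f(X)\le T(X,z(X)^+).
\]
\end{theorem}

\begin{proof}
Fix $X$. From the definitions,
\[
\frac{\ell(s)}{\PD}+\widetilde\Phi(z)=\sup_{w>0}\int_z^w\big[G(s)-G(T(y))\big]\,dy ,
\]
and the integrand has the sign of $s-T(y)$. If $T(z^-)\le s\le T(z^+)$, every such integral is nonpositive, and the supremum is $0$, attained at $w=z$. If $s>T(z^+)$, a $w$ slightly above $z$ gives a positive integral. If $s<T(z^-)$, a $w$ slightly below $z$ does. Hence the minimum points of $\ell$ form exactly the stated interval.

A surface that stays in this interval almost everywhere cannot be improved. Any other surface is improved by the measurable function $T(X,z(X))$, which stays in it everywhere.
\end{proof}

\section{Instances of PSO}
\label{sec:inst}

The first example separates Theorem \ref{thm:main} from its converse. The second explains our definition of a minimizer.

\paragraph{Example 1:} Take $\PU=\PD>0$, $\AAA=\RR$, $s_0=0$, $M^U=s$ and $M^D=s^3$. Then $\ell=\PU\cdot(s^4/4-s^2/2)$, and the minimizers are the surfaces with values $\pm1$ almost everywhere. The force changes sign three times, so the sufficient conditions fail, while Theorem \ref{thm:main} applies. The surface $f\equiv0$ is balanced but is not a minimizer. Thus the converse does need extra conditions.

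\paragraph{Example 2:} Let $\PU$ be uniform on $(0,2)$ and $\PD$ uniform on $(1,2)$, with $M^U=1$ and $M^D=e^s$. These magnitudes satisfy (S1) and (S2) with $\KKK=\RR$. The surface $f(X)=1/X$ on $(0,2)$ has $L_{PSO}(f)=-\infty$, so it attains the infimum. Yet it is finite on $(0,1)$, and it is unbalanced on $(1,2)$, where balance requires $f=-\log2$. No version of the theorem can therefore hold for all surfaces that merely attain an infinite infimum. Our definition selects the intended surface, equal to $\infty$ on $(0,1)$ and to $-\log2$ on $(1,2)$.

\section{Conclusions and Future Work}
\label{sec:concl}

Both parts of the Variational Characterization express one fact: almost nowhere can an optimal surface be moved along the total force. A push to a rational height proves it. The sufficient conditions of PSO are needed only for the converse, where they guarantee that the balanced surface is optimal and unique.

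The push requires the freedom to change a surface on a measurable set. A parametric model that does not contain the target lacks this freedom, and how far its optimum lies from the balance state is a separate question that we have not addressed.

\begin{thebibliography}{99}

\bibitem[Basioti and Moustakides(2020)]{BM20}
K.~Basioti and G.~V. Moustakides.
Generative adversarial networks: A likelihood ratio approach.
arXiv:2002.00865, 2020.

\bibitem[Kopitkov and Indelman(2018)]{KI18}
D.~Kopitkov and V.~Indelman.
Deep PDF: Probabilistic surface optimization and density estimation.
arXiv:1807.10728, 2018.

\bibitem[Kopitkov and Indelman(2019)]{KI19}
D.~Kopitkov and V.~Indelman.
General probabilistic surface optimization and log density estimation.
arXiv:1903.10567, 2019.

\bibitem[Menon and Ong(2016)]{MO16}
A.~K. Menon and C.~S. Ong.
Linking losses for density ratio and class-probability estimation.
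In \emph{International Conference on Machine Learning}, 2016.

\bibitem[Moustakides and Basioti(2019)]{MB19}
G.~V. Moustakides and K.~Basioti.
Training neural networks for likelihood/density ratio estimation.
arXiv:1911.00405, 2019.

\bibitem[Nguyen et~al.(2010)]{NWJ10}
X.~Nguyen, M.~J. Wainwright, and M.~I. Jordan.
Estimating divergence functionals and the likelihood ratio by convex risk minimization.
\emph{IEEE Transactions on Information Theory}, 56(11):5847--5861, 2010.

\bibitem[Reid and Williamson(2010)]{RW10}
M.~D. Reid and R.~C. Williamson.
Composite binary losses.
\emph{Journal of Machine Learning Research}, 11:2387--2422, 2010.

\bibitem[Rockafellar and Wets(1998)]{RoW98}
R.~T. Rockafellar and R.~J.-B. Wets.
\emph{Variational Analysis}. Springer, 1998.

\bibitem[Shuford et~al.(1966)]{SAM66}
E.~H. Shuford, A.~Albert, and H.~E. Massengill.
Admissible probability measurement procedures.
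\emph{Psychometrika}, 31(2):125--145, 1966.

\bibitem[Steinwart et~al.(2014)]{SPWZ14}
I.~Steinwart, C.~Pasin, R.~C. Williamson, and S.~Zhang.
Elicitation and identification of properties.
In \emph{Conference on Learning Theory}, 2014.

\bibitem[Young(1912)]{Y12}
W.~H. Young.
On classes of summable functions and their Fourier series.
\emph{Proceedings of the Royal Society of London A}, 87:225--229, 1912.

\bibitem[Zellinger(2025)]{Z25}
W.~Zellinger.
Binary losses for density ratio estimation.
In \emph{International Conference on Learning Representations}, 2025. arXiv:2407.01371.

\end{thebibliography}

\end{document}
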